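\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,stmaryrd,booktabs,enumitem,indentfirst}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Bind}{\mathsf{bind}}
\newcommand{\Comp}{\mathsf{comp}}
\newcommand{\Conv}{\mathsf{conv}}
\newcommand{\Seq}{\mathsf{seq}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\id}{\mathit{id}}
\newcommand{\Ld}{L_{\mathrm{dyn}}}
\newcommand{\head}[1]{\par\medskip\textbf{#1:}}
\newcommand{\pf}{\par\smallskip\textbf{Proof:} }
\newcommand{\eop}{\hfill$\square$\par\medskip}
\begin{document}
\begin{center}\LARGE\bfseries Completeness for Dynamic Preference Logic\\
with First-Order Lifting Schemes\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} A lifting scheme turns a preference between worlds into a preference between propositions. Chang proved strong completeness for a hybrid logic in which the scheme is a second coordinate of evaluation. That logic names schemes, but has no connective that applies the current one. We add this connective, together with scheme switches and preference upgrades, and prove strong completeness over arbitrary schemes. We then treat first-order definable schemes, on all frames and on preorders, with or without singleton conservativity. Here the whole language has a complete system with one infinitary rule. The binder, complement, converse and composition determine sixteen upgrade-free fragments. One finitary system is complete for eight of them, and validity in each of the other eight is $\Pi^0_2$-complete. On all frames, exactly four fragments have a finitary strongly complete system. Finally, the fragment with upgrades and the universal modality, but without binder or complement, is completely axiomatized and decidable.

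\medskip
\noindent\textbf{Keywords:} dynamic preference logic; preference lifting; hybrid logic; completeness; decidability

\section{Introduction}

\subsection{Overview}

A ranking of worlds does not by itself rank propositions, because a proposition may hold at many worlds. The missing ingredient is a lifting scheme, such as comparison by best cases or by worst cases. The framing effect~\cite{TK} suggests that the scheme can change while the ranking of worlds stays fixed. Chang~\cite{Chang} therefore evaluates formulas at pairs consisting of a world and a scheme. The main theorem of that paper is the strong completeness of an axiom system for the resulting language $L_p$, on all frames and on preorders (Theorem 4.10 and Corollary 4.11 there).

Suppose that a customer finds a venture $q$ at least as good as a bond $p$ after reading one brochure, but not after reading another. Calling the two schemes $k$ and $k'$, we would like to write
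\[[!k](p\preceq q)\wedge\neg[!k'](p\preceq q)\]
and to reason from this without knowing which schemes they are. The language $L_p$ has no connective $\preceq$, and the truth of its formulas never depends on what a scheme does. For first-order definable schemes, Chang introduces preference between propositions by a disjunction with one disjunct per scheme. With infinitely many schemes this is not a formula of $L_p$, so the completeness theorem does not cover it.

We prove completeness with $\preceq$ in the language. The extended language is $L_\preceq$. For $S\subseteq\{\Bind,\Comp,\Conv,\Seq\}$, its upgrade-free fragment $L(S)$ allows only those of the binder, complement, converse and composition that are listed in $S$. The fragment $\Ld$ has upgrades and the universal modality, but no binder and no other use of complement. The finitary systems $H$ and $H^s$ are given in Section 4.1. Their derivations may use all of $L_\preceq$.

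\head{Theorem 1.1 (Main Theorem)} Let the frames be either all frames or all preorders. The following statements hold whether or not schemes are required to be singleton-conservative.
\begin{enumerate}[label=(\arabic*)]
\item Over arbitrary schemes, $H$ is sound and strongly complete for $L_\preceq$.
\item Over first-order schemes, $H$ with one infinitary rule is sound and complete for $L_\preceq$.
\item Over first-order schemes, $H^s$ is sound and complete for $L(S)$ if $S$ includes none of
\[\{\Bind,\Comp\},\qquad\{\Bind,\Conv\},\qquad\{\Comp,\Seq\}.\]
If $S$ includes one of these pairs, validity in $L(S)$ is $\Pi^0_2$-complete, so it has no recursively enumerable axiomatization.
\item Over first-order schemes and on all frames, $L(S)$ has a sound and strongly complete finitary system if and only if $S\subseteq\{\Bind,\Seq\}$.
\item Over first-order schemes, $H^s$ is sound and complete for $\Ld$, and validity is decidable in $\Ld$ and in $L(\Comp,\Conv)$.
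\end{enumerate}

Restricted to $L_p$, part (1) gives back Chang's completeness results. The main contribution is parts (3)--(5). A canonical model supplies only an arbitrary table of comparisons, and we have to rebuild its frame so that first-order sentences produce that table.

Section 2 introduces the language and its models. Section 3 proves the negative parts of the theorem, and Section 4 proves the positive parts.

\subsection{Related Work}

Logics of particular liftings are studied in~\cite{Liu,SS,HHI}. Upgrades by definable relations, and their elimination, are due to van Benthem and Liu~\cite{vBL}. In our setting the scheme is itself unknown.

Part (1) uses the named models of hybrid logic~\cite{BT}, which were developed for two dimensions in~\cite{Sano,Chang}. Schr\"oder and Pattinson~\cite{SP} use named models for neighbourhood operators and for the binder. We claim no new method for this part. Their neighbourhoods need not be definable from an accessibility relation, and this requirement is what separates the remaining parts from their results.

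An unknown invariant scheme resembles a free generalized quantifier variable~\cite{TJ,Yas,AV}. It is known from that work that invariance can destroy axiomatizability, and the use of invariance to exclude nonstandard elements goes back to it. Connections with neighbourhood semantics are explored in~\cite{vBW}. Our lower bound applies this idea on partial orders, to first-order schemes, and in a fragment with neither variables nor converse. Our symmetry axiom expresses the finitely supported part of the familiar permutation invariance.

For $L(\Comp,\Conv)$ we borrow the notion of a king from two-variable logic~\cite{Mor,GKV}, and the duplication of clusters from~\cite{ST,Mich}. The additional step is to make a finite part of the frame definable and to control its isomorphisms. Michaliszyn's recent decidability theorem~\cite{Mich} is used only for the decidability of $L(\Comp,\Conv)$ on preorders. Table 1.1 displays the classification.

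\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
$S$ & Finitary completeness & Strong, on all frames\\
\midrule
$\varnothing$, $\{\Bind\}$, $\{\Seq\}$, $\{\Bind,\Seq\}$ & yes & yes\\
$\{\Comp\}$, $\{\Conv\}$, $\{\Comp,\Conv\}$, $\{\Conv,\Seq\}$ & yes, and decidable & no\\
the other eight sets & no, $\Pi^0_2$-complete & no\\
\bottomrule
\end{tabular}\\[4pt]
Table 1.1: The Fragments $L(S)$ over First-Order Schemes
\end{center}

\section{Syntax and Semantics}

This section extends $L_p$, attaches schemes to its models, and records two translations.

\subsection{Syntax}

Fix countably infinite disjoint sets of letters $p,q$, world nominals $i,j,o$, world variables $x,y$, scheme nominals $k$, and scheme variables $\lambda,\mu$. We use $s,u$ for world terms (nominals or variables) and $t,v$ for scheme terms. The language $L_\preceq$ is given by
\begin{align*}
\varphi&::=p\mid s\mid t\mid\neg\varphi\mid\varphi\wedge\varphi\mid @_{(s,t)}\varphi\mid{\downarrow}(x,\lambda)\varphi\mid[\rho]\varphi\mid[!t]\varphi\mid\varphi\preceq_\rho\varphi,\\
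\rho&::=r\mid-\rho\mid\rho^{-1}\mid\rho\cup\rho\mid\rho;\rho\mid{?\varphi}.
\end{align*}
Omitting the last two formula constructors gives $L_p$. We write $\preceq$ for $\preceq_r$, and use the usual Boolean abbreviations, $\langle\rho\rangle$ and $\rho\cap\sigma$. Put
\[1:=r\cup-r,\qquad U:=[1],\qquad\id:={?\top},\qquad(\rho\sqsubseteq\sigma):=U[\rho\cap-\sigma]\bot,\]
and let $\rho\doteq\sigma$ abbreviate inclusion in both directions. Put $\forall x\,\varphi:=U{\downarrow}(x,\mu)\varphi$ with $\mu$ fresh. Substitution renames bound variables when necessary. We also use upgrades $[r:=\rho]\varphi$, which Proposition 2.5 allows us to treat as abbreviations.

\head{Definition 2.1 (Fragments)} The names $\Bind,\Comp,\Conv,\Seq$ stand for $\downarrow$, $-\rho$, $\rho^{-1}$ and $\rho;\sigma$. The fragment $L(S)$ consists of the upgrade-free formulas in which $\preceq$ has only the subscript $r$ and which use, of these four operators, only those in $S$. The fragment $\Ld$ consists of the binder-free formulas whose relation terms are built from $r$, $1$ and tests by union, converse and composition. It allows $\preceq_\rho$ and $[r:=\rho]$ for all such terms.

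\subsection{Semantics}

\head{Definition 2.2 (Schemes)} A \emph{comparison} is a structure $(W,R,A,B)$ with $W\ne\varnothing$, $R\subseteq W^2$ and $A,B\subseteq W$. A \emph{scheme} $Q$ is a class of comparisons. Its \emph{verdict} on a comparison is whether that comparison belongs to $Q$. The scheme is
\begin{itemize}[nosep]
\item \emph{invariant} if it is closed under isomorphism;
\item \emph{first-order} if it is the class of models of a first-order sentence with equality;
\item \emph{(singleton-)conservative} if $(W,R,\{a\},\{b\})\in Q\Leftrightarrow aRb$ always holds.
\end{itemize}
\smallskip

Since formulas can have empty extensions, a defining sentence governs empty $A$ and $B$ too. To \emph{patch} a scheme is to change its verdicts on pairs of singletons so that it becomes conservative. Patching preserves first-order definability.

\head{Definition 2.3 (Models)} A \emph{model} $M$ consists of a frame $(W,R)$, a nonempty set $Lf$ of \emph{labels}, a scheme $Q_l$ for each $l\in Lf$, and a valuation. Different labels may carry the same scheme. Letters denote subsets of $W$. Under an assignment $g$, world terms denote worlds and scheme terms denote labels.

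Formulas are evaluated at pairs $(w,l)$. Write $\sem\varphi^{g,l}=\{w:M,g,w,l\vDash\varphi\}$. A letter holds if $w$ is in its value, and a world or scheme term holds if it denotes $w$ or $l$, respectively. The operator $@_{(s,t)}$ moves to $(\sem s,\sem t)$, and ${\downarrow}(x,\lambda)$ assigns $(w,l)$ to $(x,\lambda)$. The operator $[\rho]$ ranges over the pairs $(w',l)$ with $(w,w')\in\sem\rho^{g,l}$. Here $r$ denotes $R$, the test $?\varphi$ denotes the identity on $\sem\varphi^{g,l}$, and the other operations have their usual meanings. The new clauses are
\begin{align*}
M,g,w,l\vDash[!t]\varphi&\iff M,g,w,\sem t\vDash\varphi,\\
M,g,w,l\vDash\varphi\preceq_\rho\psi&\iff(W,\sem\rho^{g,l},\sem\varphi^{g,l},\sem\psi^{g,l})\in Q_l.
\end{align*}
A comparison of the form displayed is \emph{definable at $l$}. The upgrade $[r:=\rho]\varphi$ holds if $\varphi$ holds after $R$ is replaced by $\sem\rho^{g,l}$.

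We work in any one of four \emph{settings}: frames are arbitrary or are preorders, and schemes are or are not required to be conservative. An upgraded relation need not be a preorder. A \emph{unit} is a single world when frames are arbitrary. On preorders it is a \emph{cluster}, that is, a class of $R\cap R^{-1}$. The \emph{regions} of $(A,B)$ are $A\cap B$, $A\setminus B$, $B\setminus A$ and $W\setminus(A\cup B)$.

The next lemma is the translation of~\cite[Theorem 3.3]{Chang}.

\head{Lemma 2.4} For each first-order sentence $\alpha(R,P_1,\dots,P_n)$ with unary $P_m$, one can compute a formula $\delta_\alpha(\rho,\varphi_1,\dots,\varphi_n)$ that holds at $(w,l)$ if and only if $(W,\sem\rho^{g,l},\sem{\varphi_1}^{g,l},\dots,\sem{\varphi_n}^{g,l})\vDash\alpha$.

\pf Choose all variables fresh. Translate $P_mx$, $xRy$ and $x=y$ by $@_{(x,\lambda)}\varphi_m$, $@_{(x,\lambda)}\langle\rho\rangle y$ and $@_{(x,\lambda)}y$. Keep the Boolean connectives, read $\forall x$ as in Section 2.1, and prefix ${\downarrow}(z,\lambda)$. Correctness follows by induction on $\alpha$.\eop

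\head{Proposition 2.5 (Elimination of Upgrades)} Every formula with upgrades is effectively equivalent, in all models, to one without them. If $\chi\in\Ld$ has no free variables, then $@_{(i,k)}\chi$ is effectively equivalent to an upgrade-free formula of $\Ld$.

\pf Consider an innermost upgrade $[r:=\rho]\varphi$. Obtain $\rho^t$ by replacing each outermost test $?\psi$ in $\rho$ by $?[!t]\psi$. At every label, $\rho^t$ denotes what $\rho$ denotes at $\sem t$. Let $\varphi[\rho^t/r]$ result from replacing $r$ throughout, including in subscripts, but leaving $1$ unchanged. By induction on $\varphi$, this formula is equivalent to $[r:=\rho]\varphi$ at the label $\sem t$. In general we may therefore use ${\downarrow}(x,\lambda)\varphi[\rho^\lambda/r]$ with $x,\lambda$ fresh. Inside $@_{(i,k)}\chi$ no binder is needed, because the nearest enclosing $@$ or switch supplies a nominal $t$ for the current label.\eop

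\section{Preference Lifting and the Limits of Axiomatization}

This section shows that first-order schemes can force a set to be finite, and draws two consequences.

\subsection{Failure of Compactness}

\head{Proposition 3.1} On all frames and over first-order schemes, $L(S)$ is not compact if $S$ contains $\Conv$ or $\Comp$.

\pf Let $\gamma$ be $[r]\bot\wedge[r^{-1}]\bot$ in the first case and $U[r]\bot$ in the second. It holds only at isolated worlds. Let $\Gamma$ contain
\[(\gamma\wedge p)\preceq\top,\qquad\neg\bigl((\gamma\wedge\neg p)\preceq\top\bigr),\]
together with $@_{(i_n,k)}(\gamma\wedge p\wedge\neg i_m)$ and $@_{(j_n,k)}(\gamma\wedge\neg p\wedge\neg j_m)$ for all $m\ne n$.

A finite subset of $\Gamma$ holds in a large finite frame without edges in which $p$ holds at more than half of the worlds. Use the patched scheme ``$A$ has at least $e$ elements'', where $e$ is the number of $p$-worlds.

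In a model of all of $\Gamma$, the formulas $\gamma\wedge p$ and $\gamma\wedge\neg p$ define disjoint infinite sets $A,A'$ of isolated worlds. A countable elementary substructure of $(W,R,A,A')$ has a frame automorphism exchanging the two sets. Hence $(W,R,A,W)$ and $(W,R,A',W)$ are elementarily equivalent, and no first-order scheme separates them.\eop

\subsection{Failure of Recursive Axiomatizability}

Let $\eta_n(X)$ say that $R$ is transitive and that each $b\in X$ has at least $n+2$ worlds $a$ with $aRb$. Consider the first-order schemes
\[\vartheta_n:\quad\forall a\in A\ \exists b\in B\ (aRb)\ \wedge\ \bigl(\eta_n(A)\to\eta_n(B)\bigr).\]
They are conservative, and they preserve both reflexivity and transitivity. Thus the following bound survives all of these restrictions on schemes.

\head{Theorem 3.2} Let $\mathcal C$ be a class of invariant schemes containing every $\vartheta_n$. Over $\mathcal C$, on all frames or on preorders, validity is $\Pi^0_2$-hard in each of $L(\Comp,\Seq)$, $L(\Bind,\Comp)$ and $L(\Bind,\Conv)$.

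\pf It is $\Pi^0_2$-complete to decide whether a deterministic Turing machine $T$ halts on all inputs~\cite{Soare}. We construct a formula that is satisfiable if and only if $T$ diverges on some input.

\emph{The grid.} With letters $p,e$, define
\begin{gather*}
\mathit{lt}=r\cap-\id,\qquad\mathit{cov}=\mathit{lt}\cap-(\mathit{lt};\mathit{lt}),\qquad
\mathit{fl}=(?p;1;?\neg p)\cup(?\neg p;1;?p),\\
\hh=\mathit{cov}\cap\mathit{fl},\qquad\vv=\mathit{cov}\cap-\mathit{fl}.
\end{gather*}
In the intended frame, $\mathbb N^2$ with the product order, $p$ marks the even columns and $e$ the first column. Then $\hh$ and $\vv$ are the horizontal and vertical successors, and the following formulas hold.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $U(\langle\hh\rangle\top\wedge\langle\vv\rangle\top)$, \ $\hh;-\id\sqsubseteq-\hh$, \ $\vv;-\id\sqsubseteq-\vv$, \ $\hh;\vv\doteq\vv;\hh$.
\item $\sigma;\hh\sqsubseteq\hh;\sigma$ for $\sigma\in\{r,-r,-\id\}$.
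\item $1;\hh\doteq1;?\neg e$.
\item $?e;\sigma;\hh\sqsubseteq\sigma$ for $\sigma\in\{r,-r\}$.
\item $U(\langle r\rangle e\to e)$.
\end{enumerate}
In any model, (G1)--(G3) say that $\hh,\vv$ are commuting total functions and that $\hh$ is an embedding of the frame into itself with range $W\setminus\sem e$. Formula (G4) says that $aRb\Leftrightarrow aR\hh(b)$ for $a\in\sem e$.

Put $D=\bigcup_n\hh^n(\sem e)$. Then $\hh$ permutes $W\setminus D$. We claim that the map $f$ which is the identity on $D$ and $\hh$ elsewhere is an automorphism of $(W,R)$. By (G2), only pairs $a\in D$, $b\notin D$ need checking. Write $a=\hh^n(a_0)$ and $b=\hh^n(b_0)$, with $a_0\in\sem e$ and $b_0\notin D$. Then
\[aRb\iff a_0Rb_0\iff a_0R\hh(b_0)\iff aR\hh(b).\]
Moreover, $bRa$ would give $b_0Ra_0$, contrary to (G5). The same argument excludes $\hh(b)Ra$. This proves the claim.

\emph{The computation.} Let $T$ have a one-way infinite tape. A cell content is a tape symbol, possibly with a state. On input $n$, cell $0$ has a fixed content $\mathrm{start}$, cells $1,\dots,n$ contain $1$, and the rest are blank. The next content of a cell is a function $F$ of the three surrounding contents, or a function $F_0$ of two contents for cell $0$. Take a letter $p_a$ for each content $a$. Require that exactly one $p_a$ holds at each world, with $a$ not halting, and that the following hold at every world:
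\begin{gather*}
p_a\wedge[\hh]p_b\wedge[\hh][\hh]p_c\to[\hh][\vv]p_{F(a,b,c)},\qquad
e\wedge p_a\wedge[\hh]p_b\to[\vv](e\wedge p_{F_0(a,b)}),\\
(i\vee\langle\hh\rangle q)\to q,\qquad q\wedge e\to p_{\mathrm{start}},\qquad q\wedge\neg e\to p_1,\\
(i\vee q')\to[\hh](q'\wedge p_{\mathrm{blank}}),\qquad i\to\langle\hh\rangle j.
\end{gather*}
Let $\beta_T$ be the conjunction of these requirements and (G1)--(G5), and put
\[\chi_T=\beta_T\wedge(i\preceq\top)\wedge\neg(j\preceq\top)\in L(\Comp,\Seq).\]

Suppose that $T$ diverges on $n$. Write its computation on $\mathbb N^2$, put $i$ at $(n,0)$ and $j$ at $(n+1,0)$, and let $q$ and $q'$ mark the bottom row up to $i$ and after $i$, respectively. The condition $\eta_n$ fails for $\{(n,0)\}$ and for $W$, but holds for $\{(n+1,0)\}$. So $\chi_T$ holds under $\vartheta_n$.

Conversely, suppose that $\chi_T$ holds under an invariant scheme. If $\sem i\notin D$, then $f$ maps $\sem i$ to $\sem j$, contradicting the last two conjuncts. Hence $\sem i=\hh^n(w)$ for some $n$ and some $w\in\sem e$. By induction on $m$, the sequence $(\hh^{m'}\vv^m(w))_{m'\ge0}$ carries the $m$th configuration of $T$ on input $n$. None of these configurations is halting.

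\emph{The other fragments.} The formula $\beta_T$ expresses a first-order sentence $\alpha$ about $R$, the letters, and singleton predicates for $i,j$. Replacing $\beta_T$ by $\delta_\alpha$ gives a formula of $L(\Bind,\Comp)$. For $L(\Bind,\Conv)$, replace $U$ in $\delta_\alpha$ by $@_{(o,k)}[r]$, and add
\[@_{(o,k)}\bigl(\langle r\rangle i\wedge\langle r\rangle j\wedge[r][r\cup r^{-1}]\langle r^{-1}\rangle o\bigr).\]
Now $\alpha$ holds on the set of successors of $o$. This set contains $i,j$ and has no edge to or from its complement, so $f$ extends by the identity to an automorphism of the whole frame. In $\mathbb N^2$, take $o=(0,0)$.\eop

\section{Axiom System}

This section gives the systems and builds their canonical models. It then converts these into models with first-order schemes.

\subsection{Axiom System and Soundness}

The system $H$ has all tautologies, the K axioms for $[\rho]$ and $@_{(s,t)}$, and the following axioms from~\cite{Chang}:
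\begin{align*}
&@_{(s,t)}\neg\varphi\leftrightarrow\neg@_{(s,t)}\varphi\tag{Dual}\\
&@_{(s,t)}(s\wedge t)\tag{Ref}\\
&@_{(u,v)}@_{(s,t)}\varphi\leftrightarrow@_{(s,t)}\varphi\tag{Agree}\\
&s\wedge t\to(@_{(s,t)}\varphi\leftrightarrow\varphi)\tag{Intro}\\
&@_{(s,t)}({\downarrow}(x,\lambda)\varphi\leftrightarrow\varphi[s/x,t/\lambda])\tag{DA}\\
&@_{(s,t)}\langle-\rho\rangle u\leftrightarrow\neg@_{(s,t)}\langle\rho\rangle u\tag{Comp}\\
&@_{(s,t)}\langle\rho^{-1}\rangle u\leftrightarrow@_{(u,t)}\langle\rho\rangle s\tag{Conv}\\
&@_{(s,t)}\langle\rho\rangle u\wedge@_{(u,t)}\varphi\to@_{(s,t)}\langle\rho\rangle\varphi\tag{Bridge}\\
&[\rho\cup\sigma]\varphi\leftrightarrow[\rho]\varphi\wedge[\sigma]\varphi\tag{Choice}\\
&[\rho;\sigma]\varphi\leftrightarrow[\rho][\sigma]\varphi\tag{Seq}\\
&[?\psi]\varphi\leftrightarrow(\psi\to\varphi)\tag{Test}\\
&@_{(s,t)}v\leftrightarrow@_{(u,t)}v,\qquad@_{(s,t)}\xi\leftrightarrow@_{(s,v)}\xi\quad(\xi=p,\ u,\ \langle r\rangle u).\tag{Rig}
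\end{align*}
The new operators have three axioms:
\begin{align*}
&@_{(s,v)}[!t]\varphi\leftrightarrow@_{(s,t)}\varphi\tag{Sw}\\
&@_{(s,t)}(\varphi\preceq_\rho\psi)\leftrightarrow@_{(u,t)}(\varphi\preceq_\rho\psi)\tag{Glob}\\
&U(\varphi\leftrightarrow\varphi')\wedge U(\psi\leftrightarrow\psi')\wedge(\rho\doteq\rho')\to\bigl((\varphi\preceq_\rho\psi)\leftrightarrow(\varphi'\preceq_{\rho'}\psi')\bigr).\tag{Ext}
\end{align*}
On preorders we add $\id\sqsubseteq r$ and $r;r\sqsubseteq r$. In the conservative settings we add
\[(s\preceq_\rho u)\leftrightarrow U(s\to\langle\rho\rangle u).\tag{Con}\]
The rules are modus ponens, necessitation for $[\rho]$ and $@_{(s,t)}$, and the following, in which $i,j,k$ do not occur in the conclusion:
\[
\frac{@_{(i,k)}\varphi}{\varphi}\ (\text{Name})\qquad
\frac{\varphi[i/x,k/\lambda]}{\varphi}\ (\text{Sub})\qquad
\frac{\gamma\wedge@_{(s,t)}\langle\rho\rangle j\to@_{(j,t)}\varphi}{\gamma\to@_{(s,t)}[\rho]\varphi}\ (\text{BG}).
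\]
The side formula $\gamma$ makes Chang's axiom (Back) unnecessary. As usual, $\Gamma\vdash\varphi$ means that the conjunction of a finite subset of $\Gamma$ provably implies $\varphi$. \emph{Completeness} means that valid formulas are provable, and \emph{strong completeness} that $\Gamma\vDash\varphi$ implies $\Gamma\vdash\varphi$. By (Sub), completeness need only be proved for \emph{closed} formulas, those without free variables.

\head{Symmetry axioms} The term $\tau=(?s;1;?u)\cup(?u;1;?s)\cup{?(\neg s\wedge\neg u)}$ denotes the transposition of $\sem s$ and $\sem u$. The system $H^s$ extends $H$ by
\[(\varphi\preceq_\rho\psi)\leftrightarrow(\langle\tau\rangle\varphi\preceq_{\tau;\rho;\tau}\langle\tau\rangle\psi).\tag{Sym}\]
Let $\kappa_n(R,A,B,A',B')$ be a first-order sentence saying that each cluster has a permutation that moves at most $n$ worlds and carries the traces of $A,B$ on that cluster onto those of $A',B'$. On preorders, $H^s$ also has, for every $n$,
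\[\delta_{\kappa_n}(r,\varphi,\psi,\varphi',\psi')\to\bigl((\varphi\preceq\psi)\leftrightarrow(\varphi'\preceq\psi')\bigr).\tag{Cl}\]

\head{The infinitary rule} Let $\mathcal C$ be a nonempty set of sentences defining schemes of the setting. A \emph{$(k,\theta)$-condition} is a finite conjunction of formulas
\[\forall x_1\cdots\forall x_n\,[!k]\bigl((\varphi\preceq_\rho\psi)\leftrightarrow\delta_\theta(\rho,\varphi,\psi)\bigr).\]
The system $H_{\mathcal C}$ extends $H$ by the following rule, for each $k$: if for every $\theta\in\mathcal C$ some $(k,\theta)$-condition provably implies $\chi$, infer $\chi$.

\head{Theorem 4.1 (Soundness)} $H$ is sound over arbitrary schemes, $H^s$ over invariant schemes, and $H_{\mathcal C}$ over the schemes defined in $\mathcal C$.

\pf The axioms of $H$ follow directly from the semantic clauses and the setting. For (Name), (Sub) and (BG), take a countermodel to the conclusion and interpret the fresh nominals by the evaluation point, the values of the variables, or a refuting successor, respectively. This refutes the premise without changing the frame or the schemes.

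The two comparisons in (Sym) are isomorphic by the transposition. Under the antecedent of (Cl), the union of the cluster permutations is an isomorphism between the two comparisons. Finally, if $\theta$ defines the scheme at $\sem k$, every $(k,\theta)$-condition is true by Lemma 2.4.\eop

\subsection{Completeness for the Whole Language}

Call a model \emph{symmetric} if the following hold for each label $l$.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item A permutation moving finitely many worlds sends each comparison definable at $l$ to one that is definable at $l$ and has the same verdict.
\item On preorders, comparisons $(W,R,A,B)$ and $(W,R,A',B')$ definable at $l$ have the same verdict whenever $\kappa_n(R,A,B,A',B')$ holds for some $n$.
\end{enumerate}

\head{Theorem 4.2 (Strong Completeness)} Every $H$-consistent set is satisfied in a model of the setting with countably many worlds and labels. If the set is $H^s$-consistent, the model can be chosen symmetric.

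\pf Add countably many new nominals of both sorts. By (Ref) and (Name), we may consistently add $i_0\wedge k_0$ for new $i_0,k_0$. Extend the set to a maximal consistent set $\Gamma$, deciding one formula at a time. Whenever $\neg@_{(s,t)}[\rho]\varphi$ is added, also add $@_{(s,t)}\langle\rho\rangle j$ and $\neg@_{(j,t)}\varphi$ for an unused $j$. This preserves consistency by (BG).

Write $s,t\Vdash\varphi$ for $@_{(s,t)}\varphi\in\Gamma$. By K, necessitation and (Dual), each set $\{\varphi:s,t\Vdash\varphi\}$ is maximal consistent. By (Intro) and (Agree), if $s,t\Vdash u\wedge v$, then the pairs $(s,t)$ and $(u,v)$ force the same formulas. Define $s\sim u$ by $s,t\Vdash u$, and $t\sim v$ by $s,t\Vdash v$. By (Rig), these definitions do not depend on the other coordinate. They give reflexive Euclidean relations, hence equivalence relations, and $\Vdash$ respects them.

Let $W$ and $Lf$ be the two sets of classes, and let every term denote its own class. Put
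\[\varphi_t=\{[s]:s,t\Vdash\varphi\},\qquad\rho_t=\{([s],[u]):s,t\Vdash\langle\rho\rangle u\}.\]
By (Bridge), $\rho_t$ is well defined. By (Bridge) and the choice of witnesses,
\[s,t\Vdash[\rho]\varphi\iff\text{every $\rho_t$-successor of $[s]$ lies in $\varphi_t$}.\tag{4.1}\]
From (4.1) and the five axioms for relation terms, $\rho\mapsto\rho_t$ commutes with complement, converse, union and composition, and $(?\varphi)_t$ is the identity on $\varphi_t$. In particular $1_t=W^2$. So $U(\varphi\leftrightarrow\varphi')$ and $\rho\doteq\rho'$ are forced at $t$ exactly when $\varphi_t=\varphi'_t$ and $\rho_t=\rho'_t$, respectively.

Put $R=r_t$ and interpret $p$ by $p_t$. Both are independent of $t$ by (Rig). The preorder axioms, if present, make $R$ a preorder. Put
\[Q_{[t]}=\{(W,\rho_t,\varphi_t,\psi_t):s,t\Vdash\varphi\preceq_\rho\psi\}.\]
By (Glob) and (Ext), for all $s,\rho,\varphi,\psi$,
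\[(W,\rho_t,\varphi_t,\psi_t)\in Q_{[t]}\iff s,t\Vdash\varphi\preceq_\rho\psi.\tag{4.2}\]
In the conservative settings, patch each $Q_{[t]}$. By (Con), this preserves (4.2).

Induction on the number of operators now gives $\sem\varphi^{g,[t]}=\varphi_t$ and $\sem\rho^{g,[t]}=\rho_t$ for the assignment $g$ just defined. The cases of $@$, switches, boxes and $\preceq$ use (Agree), (Sw), (4.1) and (4.2). The binder case uses (DA) and the fact that substituting terms leaves the number of operators unchanged. By (Intro), $\Gamma$ holds at $([i_0],[k_0])$.

Every world and label is denoted by a term. Hence every comparison definable at $[t]$, under any assignment, has the form $(W,\rho_t,\varphi_t,\psi_t)$. Thus (Sym) gives (S1) for transpositions and so for their products, and (Cl) gives (S2).\eop

\head{Theorem 4.3} $H_{\mathcal C}$ is complete for $L_\preceq$ over the schemes defined in $\mathcal C$. If $\mathcal C$ is recursively enumerable, validity over these schemes is in $\Pi^0_2$.

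\pf Let $\chi$ be closed, and put $\chi'=@_{(i,k_0)}\chi$ with $i,k_0$ fresh. Let $k_0,\dots,k_m$ be the scheme nominals of $\chi'$. Define a $(k_n,\theta)$-condition $\gamma_n(\theta)$ as follows. Take one conjunct for each subformula $\varphi\preceq_\rho\psi$ of $\chi$ and each replacement of its free scheme variables by nominals among $k_0,\dots,k_m$, and quantify its free world variables universally. We claim that $\chi$ is valid over $\mathcal C$ if and only if
\[\vdash_H\gamma_0(\theta_0)\wedge\dots\wedge\gamma_m(\theta_m)\to\chi'\qquad\text{for all }\theta_0,\dots,\theta_m\in\mathcal C.\tag{4.3}\]

If (4.3) holds, then $m+1$ rounds of the infinitary rule and (Name) derive $\chi$ in $H_{\mathcal C}$, so $\chi$ is valid.

Conversely, let $\chi$ be valid, and let $M$ satisfy the antecedent in (4.3). At each label named by some $k_n$, choose one such $n$ and replace the scheme by $\theta_n$. Put any member of $\mathcal C$ at the other labels. Evaluating $\chi'$ visits only the named labels, and binds scheme variables only to them. By induction, its subformulas keep their truth values at those labels and under such assignments. The case of $\preceq$ is exactly what $\gamma_n(\theta_n)$ guarantees. Hence $\chi'$ holds in $M$, and Theorem 4.2 gives (4.3).

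For recursively enumerable $\mathcal C$, statement (4.3) is $\Pi^0_2$.\eop

For Theorem 1.1, take $\mathcal C$ to be all first-order sentences, patched in the conservative settings.

\subsection{Finitary Completeness with the Binder}

Without converse and complement, evaluation never moves to new worlds placed below a frame. A scheme can still inspect those worlds, so we use them to store its verdicts. The \emph{profile} of $(A,B)$ is the function that assigns to each unit the sizes of its intersections with the four regions.

\head{Lemma 4.4 (Coding)} Let $(W,R)$ be a countable frame of the setting whose units have a common finite bound on their size. For each $l\in\mathbb N$, let $\mathcal P_l$ be a countable set of profiles. There are a frame $(W^+,R^+)$ of the setting, with $W\subseteq W^+$, and first-order sentences $\theta_l$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item each world of $W$ has the same successors under $R$ and $R^+$;
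\item each new world is exchanged with another new world by a transposition that is an automorphism;
\item $(W^+,R^+,A,B)\vDash\theta_l$ if and only if the profile of $(A\cap W,B\cap W)$ is in $\mathcal P_l$.
\end{enumerate}

\pf Number the possible quadruples of sizes by $1,\dots,n$, and regard profiles as taking these values. The new worlds form the following disjoint reflexive cliques.
\begin{itemize}[nosep]
\item A clique $O$ of size $2$, with edges to all of $W$.
\item For each $l$ and $f\in\mathcal P_l$, a clique $Z_{l,f}$ of size $n+3+l$.
\item For each such $l,f$ and each unit $X$, a clique $E_{l,f,X}$ of size $2+f(X)$, with edges to $Z_{l,f}$ and $X$. On preorders it also has edges to all worlds above $X$.
\end{itemize}
There are no other new edges. Preorders remain preorders, and (a) and (b) hold.

The set $O$ is definable as the set of reflexive worlds with exactly two predecessors, counting the world itself. Then $W$ is definable as the set of successors of $O$ outside $O$. For fixed $l$, the cliques $Z_{l,f}$ are recognized among the new worlds by their size. The predecessors of $Z_{l,f}$ outside itself are the members of the cliques $E_{l,f,X}$. From $a\in E_{l,f,X}$ we recover $f(X)$ by the size of its clique, and we recover $X$ as
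\[\{w\in W:aR^+w\ \wedge\ \forall w'\in W\,(aR^+w'\to w'=w\vee wR^+w')\}.\]
Let $\theta_l$ say that there is a clique $Z_{l,f}$ such that, for each of these predecessors $a$, the four regions meet the unit recovered from $a$ in the sizes recorded by $a$. This is first-order and gives (c).\eop

\head{Theorem 4.5} Over first-order schemes, $H$ is strongly complete for $L(\Bind,\Seq)$ on all frames, and $H^s$ is complete for this fragment on preorders.

\pf By (Choice), (Seq) and (Test), assume that $[r]$ is the only box.

\emph{All frames.} Take a countable model $M$ of a consistent set, with $Lf\subseteq\mathbb N$. Let $\mathcal P_l$ consist of the profiles of the pairs $(A,B)$ for which $(W,R,A,B)$ is definable at $l$ and belongs to $Q_l$. Units are single worlds, so a profile determines its pair. Apply Lemma 4.4. Let $N$ be the resulting model, with all letters false at new worlds and with scheme $\theta_l$ at $l$, patched if required.

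By induction, $M$ and $N$ agree on formulas of the fragment at old worlds, under assignments of old worlds to the world variables. The box case uses (a). For $\varphi\preceq\psi$, the extensions in $N$ have the extensions in $M$ as their traces on $W$, so (c) applies unless the patch does. In that case both extensions in $N$ are singletons. By (b) and the invariance of the schemes of $N$, neither consists of a new world. They are therefore the same singletons $\{a\},\{b\}$ in $M$, and both verdicts are $aRb$.

\emph{Preorders.} Let a closed formula $\chi$ hold in a countable symmetric model $M$. Profiles no longer determine pairs, so we first resize the clusters. The \emph{shade} of a world is the set of letters and world nominals of $\chi$ true there. Number the shades $1,\dots,c$. A \emph{cell} is a nonempty set consisting of all worlds of one shade in one cluster. Let $m$ be one more than the number of world variables in $\chi$, and call a cell \emph{large} if it has more than $m$ worlds. Put $d=2(c+1)m+1$. Form $(W',R')$ by replacing each large cell of shade $e$ by $d2^e$ worlds of that shade. Keep the other cells and the order of the clusters.

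The \emph{parameters} of an assignment are its values on the world variables of $\chi$. Say that $(g,w)$ in $M$ \emph{matches} $(g',w')$ in $W'$ if the scheme variables have the same values, and the two tuples formed by the parameters and the current world have the same equality pattern and lie in corresponding cells. Define matching of assignments alone in the same way. Every assignment has a match, and matching assignments extend to matching pairs from any world on either side.

A transposition inside a cell preserves $R$ and the shades. By induction, using (S1) for $\preceq$, applying it to both $g$ and $w$ preserves the truth of subformulas of $\chi$ in $M$. Two tuples matching the same tuple differ by a product of such transpositions. So, for a subformula $\varphi$, the set
\[\varphi^{g',l}=\{w'\in W':M,g,w,l\vDash\varphi\text{ for }(g,w)\text{ matching }(g',w')\}\]
is well defined. For a subformula $\varphi\preceq\psi$, we claim that $l$ and the profile of $(\varphi^{g',l},\psi^{g',l})$ determine its verdict in $M$ under matching assignments.

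Fix a cluster and one of the four regions. In a large cell, all non-parameters lie in a single region, the same one in $M$ and in $W'$. Let $J$ be the set of shades of the large cells for which this is the fixed region. The size of the region within the cluster of $W'$ is
\[d\sum_{e\in J}2^e+\varepsilon.\]
Here $\varepsilon$ counts the worlds of the region that are parameters or lie in cells that are not large, minus the parameters in the large cells with shade in $J$. It has the same value in $M$, and $|\varepsilon|\le(c+1)m$. Thus the size determines $J$ and $\varepsilon$.

Now take two instances with the same label and profile. In the cluster of $M$, let $E$ consist of the parameters of both instances and the worlds in cells that are not large. Then $|E|\le(c+2)m$, and the two pairs of extensions agree outside $E$. For either pair, the number of worlds of $E$ in the fixed region is $\varepsilon$ plus the number of worlds of $E$ in large cells with shade in $J$. Hence a permutation of $E$ carries one pair to the other on this cluster. So $\kappa_{(c+2)m}$ holds, and (S2) proves the claim.

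Apply Lemma 4.4 to $(W',R')$, with $\mathcal P_l$ the set of profiles of the instances true at $l$, and define $N$ as before. By induction, a subformula holds at $(g',w',l)$ in $N$ if and only if it holds at matching $(g,w,l)$ in $M$. Matching is preserved by $@$, switches and binding. The box case uses (a) and the extension property of matching. The case of $\preceq$ uses (c) and the claim, unless the patch applies.

If it applies, each extension in $N$ is a singleton $\{a'\}\subseteq W'$, as before. Then $a'$ is a parameter or is the only non-parameter in its cell. In both cases exactly one world $a$ makes $(g,a)$ match $(g',a')$. So both extensions in $M$ are singletons in the corresponding clusters, and conservativity gives the same verdict. Thus $N$ satisfies $\chi$.\eop

\subsection{Finitary Completeness without the Binder}

With converse, new predecessors would be visible. We instead multiply existing worlds, so that cardinalities distinguish the comparisons.

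Let $\chi$ be closed, binder-free and upgrade-free, and let it hold at $(w_0,l_0)$ in a symmetric model $M$. Let $\Lambda$ consist of $l_0$ and the labels named in $\chi$. Let $\Phi$ consist of the subformulas of $\chi$, including those inside tests, and its world nominals. The \emph{colour} of a world $w$ is
\[\{(\varphi,l)\in\Phi\times\Lambda:M,w,l\vDash\varphi\}.\]
Suppose that $N$ is a frame of the setting whose worlds are given colours. Write $\varphi^N_l$ for the set of worlds whose colour contains $(\varphi,l)$. Compute $\rho^N_l$ from the relation of $N$, using these sets for tests. To each $\varphi\preceq_\rho\psi$ in $\Phi$ and each $l\in\Lambda$ there corresponds the comparison $(N,\rho^N_l,\varphi^N_l,\psi^N_l)$. Two such formulas \emph{conflict at $l$} if they have different truth values at $l$ in $M$.

\head{Definition 4.6} $N$ is a \emph{replica} of $M$ if, for all $l\in\Lambda$:
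\begin{enumerate}[label=(R\arabic*),leftmargin=*,nosep]
\item $N$ has the same colours as $M$, and $i^N_l$ is a singleton for each world nominal $i\in\Phi$;
\item for $[\rho]\varphi\in\Phi$, the set $([\rho]\varphi)^N_l$ consists of the worlds all of whose $\rho^N_l$-successors lie in $\varphi^N_l$;
\item formulas that conflict at $l$ have elementarily inequivalent comparisons in $N$;
\item in the conservative settings, if $\varphi\preceq_\rho\psi$ is in $\Phi$, $\varphi^N_l=\{a\}$ and $\psi^N_l=\{b\}$, then this formula holds at $l$ in $M$ exactly when $(a,b)\in\rho^N_l$.
\end{enumerate}

\head{Lemma 4.7} If $N$ is a replica, then $\chi$ holds in a model on $N$ with first-order schemes of the setting and with label set $\Lambda$.

\pf Fix $l$. For each true formula and each false formula of the form $\varphi\preceq_\rho\psi$ in $\Phi$, (R3) gives a sentence that holds in the comparison of the first and fails in that of the second. Take the conjunction over the false formulas and then the disjunction over the true ones. The resulting sentence $\theta_l$ gives all the required verdicts. By (R4), it still does so after patching.

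Interpret letters and world nominals by the colours, and the scheme nominals of $\chi$ as in $M$. By induction, each $\varphi\in\Phi$ has extension $\varphi^N_l$ at $l$. The Boolean, $@$ and switch cases follow from (R1), the box case from (R2), and the case of $\preceq$ from the choice of $\theta_l$. Hence $\chi$ holds at $l_0$ at any world with the colour of $w_0$.\eop

\head{Lemma 4.8 (Blocks)} Let two isomorphic finite relational structures have the same domain $K\sqcup I_1\sqcup\dots\sqcup I_m$, where $|I_e|=(|K|+1)2^e$. Suppose that every permutation of each $I_e$, extended by the identity, is an automorphism of both. Then some isomorphism between them is the identity outside $K$.

\pf In each structure, call two elements equivalent if their transposition is an automorphism. This is an equivalence relation, and each $I_e$ lies within one class. The size of a class determines which $I_e$ it contains. An isomorphism $f$ therefore maps each class $Z$ to a class containing $Z\setminus K$. Choose a permutation of $f(Z)$ that sends $f(a)$ to $a$ for every $a\in Z\setminus K$. These permutations are automorphisms of the second structure. Compose $f$ with all of them.\eop

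\head{Lemma 4.9} If $\chi\in\Ld$, then $M$ has a finite replica.

\pf Let $K$ be the set of worlds named in $\chi$. By (S1), no permutation of $K$, extended by the identity, is an isomorphism between the comparisons in $M$ of two conflicting formulas. Each such failure is witnessed by at most two worlds, and there are finitely many failures. Choose a finite $E\supseteq K$ containing witnesses for all of them.

\emph{Filtration.} Push converses inward. For $D\subseteq W$, the set $[\rho^M_l]D$ is then computed from $D$ and the test sets by Boolean operations and the operators $[R]$, $[R^{-1}]$ and $[W^2]$. Let $\mathcal D$ be the finite family containing
\begin{itemize}[nosep]
\item the sets $\varphi^M_l$ for $(\varphi,l)\in\Phi\times\Lambda$, and the sets $W\setminus\{a\}$ for $a\in E$;
\item all stages in computing $[\rho^M_l]D$, for $D$ as in the first item, $l\in\Lambda$ and $\rho$ occurring in $\chi$.
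\end{itemize}
Identify worlds that belong to the same members of $\mathcal D$. Relate two classes if some representatives are related, and on preorders take the transitive closure. Call the result $M_0$. It inherits the colours, and the worlds of $E$ form singleton classes.

If $D$ and $[R]D$ belong to $\mathcal D$, then the image of $[R]D$ is the box of the image of $D$. For the transitive closure, this holds because $[R]D$ is closed under $R$-successors and contained in $D$. The same is true for $R^{-1}$ and $W^2$. So the quotient map commutes with all the computations above. Taking $D=\varphi^M_l$ gives (R2) for $M_0$. Taking $D=W\setminus\{a\}$ shows that $\rho^M_l$ and $\rho^{M_0}_l$ agree on $E$.

\emph{Multiplication.} Form $N$ by replacing the $e$th world of $M_0\setminus K$, for $e\ge1$, by a block of $(|K|+1)2^e$ worlds of its colour. Two worlds of $N$ are related exactly when their projections to $M_0$ are. Then $N$ is a frame of the setting and satisfies (R1).

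The projection and all its sections preserve the colours and the relation. By induction on complement-free terms, they preserve each $\rho_l$. Since a section passes through any given world, (R2) transfers to $N$. Moreover, each section both preserves and reflects $\rho_l$. A singleton $\varphi^N_l$ lies in $K$ and equals $\varphi^M_l$, so (R4) follows.

If (R3) failed, two conflicting formulas would have isomorphic comparisons in the finite frame $N$. Permutations of a block are automorphisms of both comparisons. By Lemma 4.8, some isomorphism would move only $K$. Restricting it to the image of $E$ under a section contradicts the choice of $E$.\eop

On preorders, $L(\Comp,\Conv)$ has satisfiable formulas without finite models. The next construction therefore isolates a finite definable part of a possibly infinite frame.

\head{Lemma 4.10} If $\chi\in L(\Comp,\Conv)$, then $M$ has a replica.

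\pf \emph{Step 1: Kinds and twins.} Let $P$ be the set of units of $M$. The \emph{link} from $X$ to a different unit $Y$ is the pair of truth values of $XRY$ and $YRX$. The \emph{kind} of a unit records whether its worlds are reflexive, which colours occur in it once, and which are repeated. A \emph{king} is a unit whose kind belongs to no other unit. Let $K$ be the finite set of kings. The \emph{sort} of a non-king is its kind together with its links to the kings. For each non-king $X$, fix another unit $X^*$ of its kind. Call $X$ \emph{flat} if its link to $X^*$ is symmetric, and \emph{steep} otherwise.

In a structure of units and links, two distinct units are \emph{neighbours} if every third unit has the same link to both. They are \emph{twins} if, in addition, their own link is symmetric. Being twins or equal is an equivalence relation, since it says that the transposition preserves links.

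From each twin class of $P$, keep two units of each kind, or one if there is only one. Call the result $P_0$. It contains all kings and all sorts, and it has two further properties.
\begin{enumerate}[label=(\roman*),nosep]
\item If $X\in P_0$ and $Y\in P\setminus\{X\}$, some $Y_0\in P_0\setminus\{X\}$ has the same kind and the same link to $X$ as $Y$.
\item Twins in $P_0$ are twins in $P$. Hence the twin classes of $P_0$ are finite.
\end{enumerate}
For (i), if $Y$ was discarded, use one of its two retained twins of the same kind. For (ii), let $X,Y$ be twins in $P_0$, and let $Z$ be discarded. If two retained twins of $Z$ are $X$ and $Y$, we are done. Otherwise some retained twin of $Z$ lies outside $\{X,Y\}$, and shows that $Z$ has the same link to $X$ and $Y$.

Fix a finite union $F$ of twin classes of $P_0$ that contains $K$ and a unit of every sort.

\emph{Step 2: The construction.} Keep the kings, and replace each non-king $X\in P_0$ by a block of copies. Links between different blocks, and between blocks and kings, are inherited.
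\begin{itemize}[nosep]
\item In the block of a flat $X$, distinct copies have the link from $X$ to $X^*$. The block is infinite if $X\notin F$. For the $e$th flat member of $F$, with $e\ge1$, it has size $(|K|+1)2^e$.
\item The block of a steep $X$ is linearly ordered by its links. Its order type is $\mathbb Z$ if $X\notin F$, and $\mathbb Z+n_X+\mathbb Z$ if $X\in F$.
\end{itemize}
Let $G$ consist of the kings and the members of the finite blocks. Choose the integers $n_X$ distinct and greater than $|G|$. Call the resulting structure of units $P^*$. On preorders it arises from a partial order by substituting chains and antichains, so it is a partial order.

Let $c$ be the number of colours. To each pair consisting of a kind and a colour repeated in it, assign a number $(c+1)2^e$, using a different $e\ge1$ for each pair. Form $N$ by realizing each member of $P^*$ as a unit of its kind in which every repeated colour has the assigned number of worlds.

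\emph{Step 3: Conditions (R1), (R2) and (R4).} A world named in $\chi$ has a unique colour, so it is unrepeated and lies in a king. This gives (R1).

The \emph{type} of a pair of worlds consists of their colours, whether they are equal, and the truth values of $R$ in both directions. Without composition, the type determines membership in each $\rho_l$. Every type in $N$ occurs in $M$; for two copies of $X$, use $X$ and $X^*$. Thus, if a world of $N$ lies in $([\rho]\varphi)^N_l$, its $\rho^N_l$-successors lie in $\varphi^N_l$. Conversely, let $a'$ lie in a copy of $X$, and choose $a\in X$ of the same colour. By (i) and the definition of kinds, every type of a pair $(a,b)$ is the type of a pair $(a',b')$. So refuting successors transfer to $N$. This gives (R2).

If $\varphi^N_l$ is a singleton, its world is unrepeated and lies in a king. Then $\varphi^M_l$ is the corresponding singleton. Links between kings are unchanged, so (R4) holds.

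\emph{Step 4: A definable finite part.} Consider the neighbour graph of $P^*$. A member $Y$ of a steep block has no neighbour outside that block. Indeed, the block has members on both sides of $Y$, and these have different links to $Y$ but the same link to any outside unit. Inside the block, neighbours are exactly consecutive members.

Any two members of a flat block are neighbours. A member of an infinite flat block, copied from $Y\notin F$, has no neighbour in $G$. For suppose it had one, copied from $X\in F$. A second copy of $Y$ shows that the link between $X$ and $Y$ is symmetric, and the other blocks and kings show that $X,Y$ are neighbours in $P_0$. They would be twins, contrary to the choice of $F$.

Consequently $G$ is the union of the components with at most $|G|$ members. For steep $X\in F$, the middle part of its block is the only component of size $n_X$. Let $Y_X$ be its least member. Having a component of a given finite size is a first-order property. So $G$ and each $Y_X$ are definable from the links alone.

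\emph{Step 5: Condition (R3).} Take two formulas that conflict at $l$. Let $(A,B)$ and $(A',B')$ be their pairs of extensions in $M$, and suppose that their comparisons in $N$ are elementarily equivalent. For each formula, the \emph{count} of a unit of $N$ records whether its worlds are reflexive and the sizes of its intersections with the four regions. It depends only on the kind. We give each unit of $P$ the two counts of its kind.

Units of $N$ have bounded size. So the two expansions of $P^*$ by counts are interpreted in the two comparisons by the same formulas, and are elementarily equivalent. By Step 4, each $Y_X$ has equal first and second counts. Also by Step 4, the two finite structures on $G$, with their links, counts and links to each $Y_X$, are isomorphic. By Lemma 4.8, some isomorphism between them moves only kings. Every sort has a copy in $G\setminus K$ or among the $Y_X$. We therefore obtain:
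\begin{itemize}
\item[$(*)$] There is a permutation $\pi$ of $P$ that moves only kings and preserves links, such that the first count of every $X$ equals the second count of $\pi X$.
\end{itemize}

On all frames, $\pi$ is an isomorphism between the two comparisons in $M$, contrary to (S1).

On preorders, each size in a count has the form $(c+1)\sum2^e+\varepsilon$ with $0\le\varepsilon\le c$. It determines the pairs of a kind and a repeated colour that lie in the region, and the number $\varepsilon$ of unrepeated colours there. If $\pi X\ne X$, these two kings have different kinds. So neither has a repeated colour, and they have the same size, at most $c$, in $M$. Thus $\pi$ is induced by an automorphism $\hat\pi$ of $(W,R)$ that moves only the finitely many worlds of such kings.

In each cluster of $M$, the pairs $(\hat\pi A,\hat\pi B)$ and $(A',B')$ agree on the worlds of repeated colours. They distribute the remaining worlds, at most $c$ in number, over the four regions in equal numbers. Hence $\kappa_c$ holds of them. By (S1) and (S2), the two formulas have the same verdict at $l$, a contradiction.\eop

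\head{Theorem 4.11} Over first-order schemes, $H^s$ is complete for $\Ld$ and for $L(\Comp,\Conv)$.

\pf If a closed upgrade-free formula of either fragment is not provable, its negation holds in a symmetric model by Theorem 4.2. By Lemmas 4.7, 4.9 and 4.10, the negation holds in a model with first-order schemes.

If a closed valid $\chi\in\Ld$ has upgrades, apply Proposition 2.5 to $@_{(i,k)}\chi$ with $i,k$ fresh. The upgrade-free equivalent is provable by the first paragraph, and the equivalence is provable by Theorem 4.2. Then (Name) gives $\chi$.\eop

\subsection{Decidability and Proof of the Main Theorem}

We use two known results. Satisfiability is decidable for two-variable first-order logic with equality~\cite{Mor,GKV}. It remains decidable, over finite and infinite structures together, when one binary predicate must be transitive~\cite[Theorem 1.1]{Mich}.

\head{Theorem 4.12} Over first-order schemes, validity is decidable in $\Ld$ and in $L(\Comp,\Conv)$.

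\pf We may replace free variables by fresh nominals. The valid formulas of $\Ld$ are recursively enumerable by Theorem 4.11. By Proposition 2.5 and Lemmas 4.7 and 4.9, each invalid one fails in a model with finitely many worlds and labels and with first-order schemes. Such countermodels can be enumerated and checked.

Now let $\chi\in L(\Comp,\Conv)$. The proof of Lemma 4.10 used symmetry only to exclude $(*)$, and models with invariant schemes satisfy (S1) and (S2). So $\chi$ is satisfiable over first-order schemes if and only if it has a model of the setting, with arbitrary schemes, in which $(*)$ fails for every conflicting pair.

Enumerate the finitely many possibilities for the following data: $\Lambda$ with $l_0$ and the values of the scheme nominals, the set of colours, the set of kinds, the kinds of the kings, the links between kings, and the set of sorts. From the data we can check that:
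\begin{itemize}[nosep]
\item each world nominal lies in exactly one colour, which is unrepeated and occurs only in one king;
\item the colours obey the clauses for Boolean connectives, scheme nominals, $@$ and switches, and letters and world nominals do not depend on the label;
\item at each label, formulas $\varphi\preceq\psi$ do not depend on the colour, and obey conservativity if it is required;
\item some colour contains $(\chi,l_0)$, and $(*)$ fails for every conflicting pair.
\end{itemize}
The last check includes the identity permutation. So equal comparisons receive equal verdicts, and suitable schemes $Q_l$ exist.

It remains to decide whether some coloured frame of the setting has exactly these data and satisfies (R2). Use a unary predicate for each colour and each kind. Belonging to the same unit is a quantifier-free condition on two variables. Hence kinds, kings, links and sorts can be described with two variables. So can (R2), because the relation terms contain no composition. On preorders, add reflexivity and require $R$ to be transitive. The results quoted above decide the resulting sentence.\eop

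\head{Proof of Theorem 1.1} Soundness is Theorem 4.1. Parts (1) and (2) follow from Theorems 4.2 and 4.3.

If $S$ includes none of the three pairs, then it is contained in $\{\Bind,\Seq\}$, $\{\Conv,\Seq\}$ or $\{\Comp,\Conv\}$. Since $L(\Conv,\Seq)\subseteq\Ld$, Theorems 4.5 and 4.11 give completeness. Otherwise Theorems 3.2 and 4.3 give $\Pi^0_2$-completeness. This proves (3).

Part (4) follows from Theorem 4.5 and Proposition 3.1, because a sound and strongly complete finitary system implies compactness. Part (5) follows from Theorems 4.11 and 4.12.\eop

\head{Corollary 4.13} In $\Ld$ and in the eight axiomatizable fragments $L(S)$, every class of invariant schemes of the setting that contains all its first-order schemes gives the same valid formulas.

\pf $H^s$ is sound over invariant schemes and complete over first-order schemes.\eop

\section{Conclusion}

We have extended Chang's completeness theorem to a language that applies the current lifting scheme and combines switches of scheme with upgrades of preference. Over first-order schemes, one infinitary rule suffices for the whole language. For the sixteen fragments, three pairs of operators mark exactly where recursive axiomatizability ends, and the symmetry axioms suffice wherever it holds. In those fragments, admitting further invariant schemes, such as injective matching, does not change the valid formulas.

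Three questions remain. We have classified strong completeness over first-order schemes only on all frames, and not on preorders. We have not classified all fragments with upgrades. Finally, our lower bound holds for schemes that preserve preorders, but our finitary completeness theorems do not impose that restriction, and the logic of those schemes is still to be determined.

\end{document}
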